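# Completeness of Anthropic Information Estimates and Its Cost in Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

A typical sensory experiment records $n$ responses to each of $K$ random stimuli. The anthropic correction bounds the mutual information from above by scoring each stimulus against a response distribution built from the other stimuli. It is shown that this leave-one-out principle is complete, provided the response distribution may be learned rather than averaged. For a finite response alphabet $\mathcal Y$, take any estimator with nonnegative bias and standard deviation at most $\sigma$ on a compact convex model. Some leave-one-out estimate trained on $N$ stimuli then has a mean that exceeds the estimator's by at most $12K\sigma\sqrt{n\log|\mathcal Y|/N}$, everywhere in the model. For $\sigma\le\log|\mathcal Y|$, order $K^2n\log|\mathcal Y|$ stimuli therefore make the excess a small fixed fraction of $\log|\mathcal Y|$. This order is necessary in the worst case when $K$ exceeds a constant and $K,n$ are at most a small power of $|\mathcal Y|$. Among bounds that obey data processing, the original anthropic correction is optimal to first order for large, conditionally independent populations with bounded likelihood ratios and many, but subexponentially many, well-separated stimuli. For entropy estimation and for decoding, the excess improves to $128K^2\sigma^2/N$, independently of the alphabets.

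### Index Terms

Anthropic correction; cross-validation; decoding; information estimation; neural coding; redundancy

## I. Introduction

The mutual information (MI) between stimulus and response is a standard measure of how much a neural population encodes. Many conclusions require an upper bound on it. To show that a code is redundant, for instance, one must show that the population carries less information than the sum over its neurons. The plug-in estimate cannot do this, because with $K$ stimuli it never exceeds $\log K$.

Gastpar, Gill, Huth and Theunissen [1] obtained an upper bound by a leave-one-out device that they called the anthropic correction. The response distribution of each stimulus is compared with the average over the *other* stimuli. The same bound is now used in machine learning [2]. It can be loose, and it remains valid if the average is replaced by any distribution learned from the other stimuli. Learning the response distribution of a large population is hard, however, and the MI is only one number. One may therefore hope for upper bounds of a different kind, which succeed with few stimuli where nothing can be learned.

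Earlier work gives some support to this hope. Estimating an entropy can be easier than compressing to it [4], and estimating a prediction error can take the square root of the samples needed to attain it [5]. The general limitation in [3] concerns lower bounds on MI. In the opposite direction, refutation algorithms for Boolean labels can be converted into learners [6], [7]. The conversion in [7] turns $K$ samples into $O(K^3)$ at constant accuracy. A related conversion for conditional entropy, with polynomial losses, underlies [8]. A quadratic relation between testing and learning is known, up to logarithms, for orthosymmetric convex Gaussian sequence models [9]. None of these results treats upper bounds on MI from repeated trials.

This paper determines how much can be gained by abandoning the leave-one-out principle. Theorem 1 converts any upper estimate of bounded variance on a convex model into an anthropic one. For $M$-bit responses, standard deviation $O(M)$ and an error of $\varepsilon M$, the conversion uses $O(K^2nM/\varepsilon^2)$ stimuli. Theorem 2 shows that $K^2nM$ is the correct worst-case order in all three parameters. Theorem 3 shows that, for large conditionally independent populations and well-separated stimuli, a first-order improvement on the estimator of [1] requires giving up the data processing inequality.

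These results are stated in Section II. Section III gives a faster, alphabet-free version for entropies and decoders, and Section IV treats redundancy. The proofs are in the appendices.

### A. Notation

Logarithms are natural, except in Appendix III. Responses lie in a finite set $\mathcal Y$, and $L=\log|\mathcal Y|$. A stimulus is identified with its response distribution $w$, and an *ensemble* $P$ is a probability law for $w$. Its mean response distribution is $p=\mathbb E_Pw$, and its MI is $I(P)=\mathbb E_PD(w\|p)$. For every distribution $q$,
$$\mathbb E_PD(w\|q)=I(P)+D(p\|q).\tag{1}$$

Stimuli are drawn independently from $P$. Each yields a *record* $Z\in\mathcal Z$, which consists of $n$ independent responses or a fixed function of them. We write $P^Z$ for the law of a record and $b=\log|\mathcal Z|\le nL$.

A *model* is a convex, weakly compact set of ensembles. Examples are all ensembles on $\mathcal Y$, and all ensembles of $M$ conditionally independent neurons.

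## II. Completeness of Anthropic Estimates

### Definition 1

A real function $T$ of $K$ records is an *upper estimate with deviation* $\sigma>0$ on a model $\mathcal M$ if
$$\mathbb E_QT\ge I(Q)\quad\text{and}\quad\operatorname{Var}_QT\le\sigma^2\qquad\text{for all }Q\in\mathcal M.$$

Averaging over permutations preserves both properties, so we take $T$ to be symmetric.

### Definition 2

A *predictor* is a possibly randomized map from $N$ records to a distribution $\hat q$ on $\mathcal Y$. Given $N+1$ stimuli, let $\hat q_{-k}$ be its output when the $k$th is withheld. Its *anthropic estimate* is
$$\hat A=\frac1{N+1}\sum_{k=1}^{N+1}D(w_k\|\hat q_{-k}).$$

By (1), $\mathbb E_P\hat A=I(P)+\mathbb E D(p\|\hat q)$, so the bias is always nonnegative. The withheld $w_k$ is taken as known, as in [1, Th. 1]. Section IV removes this assumption for conditionally independent neurons. The full correction of [1] is the case in which $\hat q_{-k}$ is the average of the other response distributions:
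$$\hat I_1=\frac1K\sum_{k=1}^KD\Big(w_k\,\Big\|\,\frac1{K-1}\sum_{j\ne k}w_j\Big).\tag{2}$$

### Remark 1

Definition 1 also covers confidence bounds. If $T\ge I(Q)$ with probability $1-\delta$ for all $Q\in\mathcal M$, then clipping $T$ to $[0,L]$ and adding $\delta L$ gives an upper estimate with $\sigma=L/2$.

### A. Basic Properties

Suppose a statistic has a different mean under the data than under a candidate distribution. The following lemma uses that difference to move the candidate toward the data.

**Lemma 1—** Let $\mu,\nu$ be distributions on a finite set. Let $T$ be a symmetric function of $K$ independent samples, with variance at most $\sigma^2$ under every mixture of $\mu$ and $\nu$. Fix $\eta>0$. From $\nu$ and at most $2K$ samples of $\mu$, one can construct a random distribution $\nu'$, with the same support as $\nu$, such that
$$\mathbb ED(\mu\|\nu')\le D(\mu\|\nu)+\eta\,(\mathbb E_\mu T-\mathbb E_\nu T)+16\eta^2K\sigma^2.\tag{3}$$
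The same holds for laws of pairs $(x,y)$ that share an unknown $y$-marginal. In that case only $\nu(x|y)$ need be known, and $\nu'$ keeps the marginal.

The proof is in Appendix I.

**Remark 2—** A hybrid argument as in [7] would put $K^2$ in the last term of (3). We save a factor $K$ by evaluating $T$ on many overlapping subsets of one batch and analyzing them with Hoeffding's decomposition [10]. A truncation in the style of Catoni [11] removes any need for $T$ to be uniformly bounded.

### B. Bias Properties of the Learned Estimate

**Theorem 1—** Let $T$ be an upper estimate from $K$ stimuli with deviation $\sigma$ on a model $\mathcal M$. For every $N\ge1$ there is a predictor from $N$ stimuli such that, for all $P\in\mathcal M$,
$$I(P)\le\mathbb E_P\hat A\le\mathbb E_PT+12K\sigma\sqrt{b/N}.\tag{4}$$

Appendix II contains the proof.

The comparison holds ensemble by ensemble. If $T$ is tight only on some special family, the anthropic estimate is tight on that family too, and the family need not be known or convex.

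When $\sigma\le L$, the excess in (4) is at most $\varepsilon L$ as soon as
$$N\ge144\,K^2nL/\varepsilon^2.\tag{5}$$
When $\sigma\le L/\sqrt K$, the factor $K^2$ in (5) becomes $K$.

**Remark 3—** The predictor depends on $T$, $\sigma$ and $\mathcal M$. It is a form of composite mirror descent [12] in which $T$ is used as a distinguisher, as in [8]. We do not claim that it is computationally efficient. The scale $K^2\log|\mathcal Z|$ also occurs in correlation rounding [13].

### C. Sharpness in Stimuli, Trials and Population Size

**Theorem 2—** For every $\varepsilon\in(0,1)$ there are positive constants $\gamma,c_0,K_0,\ell_0$ with the following property. Let $\ell\ge\ell_0$ be even, $K_0\le K\le2^{\gamma\ell}$ and $1\le n\le2^{\gamma\ell}$. Then, for $\mathcal Y=\{0,1\}^M$ with some $M\in[3\ell,4\ell]$, there are an estimator $T$ from $K$ stimuli with $n$ trials each and a finite family $\mathcal F$ of ensembles such that:

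1. $T$ is an upper estimate with deviation $L$ on the model of all ensembles;
2. $\mathbb E_PT\le I(P)+\varepsilon L$ for every $P\in\mathcal F$;
3. every predictor from $N\le c_0K^2nM$ stimuli has $\mathbb E_P\hat A\ge I(P)+L/12$ for some $P\in\mathcal F$, even if it is told their exact response distributions.

The construction is given in Appendix III.

For small fixed $\varepsilon$, the requirement (5) is thus optimal up to a constant factor in this range. In particular, repeated trials can substitute for new stimuli in an upper bound, but only at a linear rate.

**Remark 4—** The family $\mathcal F$ is an algebraic worst case and is not meant as a model of real neurons. It combines Blom's symmetric-matrix key scheme [14] with a small-bias set from [15]. One step follows the entropy proof of Chang's inequality [16].

### D. Bounds That Obey Data Processing

The estimate (2) cannot increase when the responses are passed through a channel. We now ask whether a better bound can share this property.

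Let $\mathcal E_\Lambda$ consist of the finitely supported ensembles, on all finite alphabets, in which any two response distributions satisfy $w\le e^\Lambda w'$. Call a symmetric function $T(w_1,\dots,w_K)$ a *monotone bound* for $\mathcal E_\Lambda$ if:

- applying one channel to all its arguments never increases it;
- $\mathbb P(T\ge I(P))\ge1/2$ for every $P\in\mathcal E_\Lambda$.

**Theorem 3—** Let $K\ge2$, $M\ge4$, $\lambda>0$ and $\Lambda=M\lambda$.

1. $\hat I_1+\Lambda/\sqrt K+\log4$ is a monotone bound for $\mathcal E_\Lambda$.
2. Let $w_1,\dots,w_K$ be product distributions on $M$ neurons, with each neuron's likelihood ratios at most $e^\lambda$. Put
$$D_k=\min_{j\ne k}D(w_k\|w_j),\qquad\tau=\lambda\sqrt{2M\log(KM)}+\log(2KM).$$
If all $D_k\ge\tau$, then every monotone bound for $\mathcal E_\Lambda$ satisfies
$$T(w_1,\dots,w_K)\ge\max\Big\{\hat I_1-\frac\Lambda{\sqrt K},\ \min_kD_k\Big\}-2\tau.\tag{6}$$

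See Appendix IV for the proof.

For fixed $\lambda$, $K\to\infty$ and $\log K=o(M)$, all the correction terms are $o(M)$. The original anthropic correction is then optimal to first order on every such data set. The condition $D_k\ge\tau$ makes the tested stimuli reliably distinguishable, which is the regime in which the plug-in estimate saturates.

## III. Application I: Entropy Estimation and Decoding

In two important cases, the divergence reduced by Lemma 1 is itself the error of interest. The rate then improves and the alphabet drops out. In this section $K$ and $N\ge2K$ count independent single trials, and all alphabets are finite.

**Theorem 4—**

1. Let $\mathcal C$ be a compact convex set of distributions on $\mathcal Y$. Suppose that a function $T$ of $K$ samples satisfies $\mathbb E_qT\ge H(q)$ and $\operatorname{Var}_qT\le\sigma^2$ for all $q\in\mathcal C$. Then some predictor from $N$ samples satisfies, for all $p\in\mathcal C$,
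$$\mathbb ED(p\|\hat q)\le\mathbb E_pT-H(p)+128K^2\sigma^2/N.\tag{7}$$
2. Suppose that a function $T$ of $K$ stimulus–response pairs satisfies $\mathbb ET\le I(X;Y)$ and $\operatorname{Var}T\le\sigma^2$ under every joint distribution. Let $\pi$ be a positive distribution on the stimuli. Then some decoder $\hat q(x|y)$ trained on $N$ pairs satisfies, on a fresh pair and whenever $X\sim\pi$,
$$\mathbb E\log\frac{\hat q(X|Y)}{\pi(X)}\ge\mathbb ET-128K^2\sigma^2/N.\tag{8}$$

Appendix V proves both parts. It also shows that the last term of (7) is optimal up to its constant.

The left side of (8) is the usual cross-validated lower bound on MI. Any information that a distribution-free estimator reports without positive bias can therefore be decoded, at a cost that depends only on its sample size, its variance and the desired accuracy. The decoder is explicit, and scoring one candidate stimulus takes at most $N$ evaluations of the symmetric statistic $T$.

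**Remark 5—** Suppose the entropy can be estimated on $\mathcal C$ with root mean square error $\varepsilon$ from $K$ samples. Add $\varepsilon$ to the estimator and apply (7). The distribution can then be learned to expected divergence $3\varepsilon$ from any $N\ge\max\{2K,128\varepsilon K^2\}$ samples. Every lower bound for density estimation on such a class thus gives one for entropy estimation.

## IV. Application II: Redundancy Estimation

Consider $M$ conditionally independent binary neurons. An upper bound on their joint MI gives a lower bound on the redundancy $\sum_mI(X;Y_m)-I(X;Y_1,\dots,Y_M)$.

### A. When Few Stimuli Suffice

**Corollary 1—** Let $\mathcal F_M$ be arbitrary families of such ensembles. The following are equivalent, each being required for every fixed $\varepsilon>0$ and all large $M$.

1. Some upper estimate on the conditionally independent model, with $K$, $n$ and $\sigma$ polynomial in $M$, has bias at most $\varepsilon M$ on $\mathcal F_M$.
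2. Some predictor, using polynomially many stimuli and trials, has $\mathbb ED(p\|\hat q)\le\varepsilon M$ on $\mathcal F_M$.

*Proof:* Theorem 1 gives 1) ⇒ 2). For the converse, average $\hat q$ with the uniform distribution, which costs at most $\log2$. For one further stimulus, let $\hat w$ be the product of the neurons' histograms over $n$ trials, and put $T=D(\hat w\|\hat q)$.

Then $0\le T\le(M+1)\log2$. Since $\mathbb E[\hat w\mid w]=w$,
$$\mathbb ET=I(P)+\mathbb ED(p\|\hat q)+\mathbb ED(\hat w\|w).$$
Bounding each neuron's divergence by its $\chi^2$-divergence shows that the last term lies in $[0,M/n]$. Take $n\ge1/\varepsilon$ and rescale $\varepsilon$. ∎

### B. Linear Growth of Monotone Bounds

Fix a finite stimulus set and a group of neurons that distinguishes its members, with all firing probabilities in $(0,1)$. Enlarge the population by adding conditionally independent copies of this group. The true MI stays bounded. Yet for any fixed $K\ge2$ distinct stimuli, $\min_kD_k$ is proportional to $M$, so by (6) every monotone bound grows linearly in $M$. Linear growth of such a bound is therefore not evidence of a nonredundant code.

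## V. Concluding Remarks

On a convex model, an upper estimate of MI with bounded variance always contains a method for learning the response distribution to the accuracy of its bias. For deviation $O(M)$ and an error proportional to $M$, extracting that method costs $O(K^2nM)$ stimuli, and Theorem 2 shows that this cost can be necessary. The search for better upper bounds is thus, up to this overhead, a search for better response models. We have not determined the optimal overhead within the conditionally independent model, where it may be smaller.

## Appendix I: Proof of Lemma 1

Write $\mu(f)$ for the mean of $f$ under $\mu$. For $s\in(0,1)$ put
$$\nu_s=s\mu+(1-s)\nu,\qquad m(s)=\min(s,1-s),\qquad a(s)=(8m(s))^{-1/2}.$$
The function $a$ is a probability density. Draw $s$ from it, and then draw $Z_0,\dots,Z_{2K-2}$ independently from $\nu_s$. Let $S_1,\dots,S_K$ be independent uniform $(K-1)$-subsets of $\{1,\dots,2K-2\}$. Define
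$$\Delta_i(z)=T(Z_{S_i},z)-T(Z_{S_i},Z_0),\qquad h=\sum_{i=1}^K\Delta_i,\qquad g=h/a(s).$$

*Mean.* By symmetry of $T$, the mean of $\mu(h)-\nu(h)$ given $s$ is $\frac d{ds}\mathbb E_{\nu_s}T$. Hence
$$\mathbb E[\mu(g)-\nu(g)]=\mathbb E_\mu T-\mathbb E_\nu T.\tag{9}$$

*Second moment.* Fix $s$. Hoeffding's decomposition under $\nu_s$ is $T=\sum_{A\subseteq[K]}t_{|A|}(Z_A)$, where terms on distinct index sets are orthogonal. With $v_j=\binom Kj\mathbb Et_j^2$, we have $\sum_{j\ge1}v_j\le\sigma^2$. For an independent $Z\sim\nu_s$,
$$\Delta_i(Z)=\sum_{A\subseteq S_i}\big[t_{|A|+1}(Z_A,Z)-t_{|A|+1}(Z_A,Z_0)\big].$$
Brackets with different $A$ are orthogonal, and each has second moment $2\mathbb Et_{|A|+1}^2$. A fixed set of size $j-1$ lies in $S_{i'}$ with probability at most $2^{1-j}$. Also $\binom{K-1}{j-1}=\frac jK\binom Kj$. Therefore, for $i\ne i'$,
$$\mathbb E\Delta_i^2=2\sum_j\frac jKv_j\le2\sigma^2,\qquad\mathbb E\Delta_i\Delta_{i'}\le2\sum_j\frac{j2^{1-j}}Kv_j\le\frac{2\sigma^2}K.$$
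It follows that $\mathbb E[\nu_s(h^2)\mid s]\le4K\sigma^2$. Since $\mu+\nu\le\nu_s/m(s)$ and $1/(ma)=8a$,
$$\mathbb E[\mu(g^2)+\nu(g^2)]\le4K\sigma^2\int_0^1\frac{ds}{m(s)a(s)}=32K\sigma^2.\tag{10}$$

*Update.* Let $\nu'\propto\nu\exp(-\operatorname{arsinh}(\eta g))$. We have $e^{\pm\operatorname{arsinh}u}=\sqrt{1+u^2}\pm u\le1\pm u+u^2/2$. Together with $\log(1+x)\le x$, this gives
$$\begin{aligned}D(\mu\|\nu')&=D(\mu\|\nu)+\mu(\operatorname{arsinh}\eta g)+\log\nu\big(e^{-\operatorname{arsinh}\eta g}\big)\\&\le D(\mu\|\nu)+\eta[\mu(g)-\nu(g)]+\tfrac{\eta^2}2[\mu(g^2)+\nu(g^2)].\end{aligned}$$
Now (9) and (10) yield (3).

For pairs, sample $\nu_s$ by drawing $(x,y)$ from $\mu$ and, with probability $1-s$, redrawing $x$ from $\nu(\cdot|y)$. Normalize the update separately for each $y$. Averaging the last display over $y$ gives the same bound. ∎

## Appendix II: Proof of Theorem 1

**Lemma 2—** Let $R$ be a distribution on $\mathcal Z$ with $D(P^Z\|R)<\infty$ for all $P\in\mathcal M$. Let $\alpha>0$ and $\beta\ge0$. Suppose that $Q$, with mean response distribution $q$, maximizes $\alpha I(Q)-\beta D(Q^Z\|R)$ over $\mathcal M$. Then for all $P\in\mathcal M$,
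$$\alpha[I(P)+D(p\|q)-I(Q)]\le\beta[D(P^Z\|R)-D(P^Z\|Q^Z)],\tag{11}$$
where the right side is zero if $\beta=0$.

*Proof:* Let $Q_u=(1-u)Q+uP$, with mean response distribution $q_u$. By (1),
$$I(Q_u)=\mathbb E_{Q_u}D(w\|q_u)\ge(1-u)I(Q)+u[I(P)+D(p\|q_u)].$$
Applying (1) to the two-component mixture $Q_u^Z$ gives
$$D(Q_u^Z\|R)\le(1-u)D(Q^Z\|R)+u[D(P^Z\|R)-D(P^Z\|Q_u^Z)].$$
The objective at $Q_u$ is at most its value at $Q$. Substitute the two bounds, divide by $u$, and discard the nonnegative term $\beta D(Q^Z\|R)$. This gives (11) with $q_u,Q_u^Z$ in place of $q,Q^Z$ inside the divergences. Let $u\downarrow0$ and use lower semicontinuity. ∎

*Proof of Theorem 1:* We may assume $b>0$. Otherwise $T$ is constant, and (11) with $\beta=0$ proves the claim. Put
$$J=\lfloor N/2K\rfloor+1,\qquad V=16K\sigma^2,\qquad\eta=\sqrt{b/(VJ)}.$$
Let $R_0$ be uniform on $\mathcal Z$. For $t=1,\dots,J$:

1. Let $Q_t$ maximize $\eta I(Q)-D(Q^Z\|R_{t-1})$ over $\mathcal M$, and let $q_t$ be its mean response distribution.
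2. Obtain $R_t$ from Lemma 1 with $\nu=Q_t^Z$ and $\mu=P^Z$, using $2K$ fresh records.

The predictor outputs $\hat q=J^{-1}\sum_tq_t$. The final $R_J$ is needed only in the analysis, so at most $2K(J-1)\le N$ records are used.

By (11) and induction, the support of each $R_t$ contains that of every record law in the model. The objective is therefore continuous on the compact set $\mathcal M$, and a measurable maximizer exists. Convexity of $\mathcal M$ supplies the variance hypothesis of Lemma 1.

Add (11), with $\alpha=\eta$ and $\beta=1$, to (3), and use $\mathbb E_{Q_t}T\ge I(Q_t)$. The terms involving $Q_t$ cancel, leaving
$$\eta\big[I(P)+\mathbb ED(p\|q_t)-\mathbb E_PT\big]\le\mathbb ED(P^Z\|R_{t-1})-\mathbb ED(P^Z\|R_t)+\eta^2V.$$
All terms are finite by induction. Sum over $t$, and use $D(P^Z\|R_0)\le b$ and convexity of the divergence:
$$I(P)+\mathbb ED(p\|\hat q)-\mathbb E_PT\le\frac b{\eta J}+\eta V=2\sqrt{\frac{bV}J}\le8\sqrt2\,K\sigma\sqrt{\frac bN}.$$
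This proves (4). ∎

## Appendix III: Proof of Theorem 2

Logarithms in this appendix are binary, so $L=M$, and $h_2$ is the binary entropy. Fix $\delta\in(0,1/4)$ with $h_2(2\delta)\le\varepsilon/4$, and set
$$\gamma=\varepsilon/20,\quad\xi_0=\varepsilon\delta/4,\quad r_0=\lceil4/\xi_0\rceil,\quad K_0=r_0(\lceil32/\xi_0\rceil+1).$$
Throughout, $\ell$ is sufficiently large in terms of $\varepsilon$.

### A. The Ensembles

Let $F$ be the field with $2^\ell$ elements, and put $d=n\ell$. Identify $\mathbb F_2^d$, linearly over $\mathbb F_2$, with the polynomials over $F$ of degree less than $n$. For $a=(x,y)\in F^2$ define
$$e(a)=\big(\operatorname{Tr}(yx^i)\big)_{i=0}^{d-1}\in\mathbb F_2^d.$$
For uniform $a$ and nonzero $f\in\mathbb F_2^d$, the mean of $(-1)^{\langle f,e(a)\rangle}$ is the probability that $\sum_if_ix^i=0$. This is at most $d2^{-\ell}$. Expanding an indicator in characters shows that every affine subspace $U$ of codimension $r$ satisfies
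$$\mathbb P(e(a)\in U)\le2^{-r}+d2^{-\ell}.\tag{12}$$

Let $B$ be the largest power of two not exceeding $(K/K_0)^2$. Choose $C\subset F$ with $|C|=2^{\lceil4\gamma\ell\rceil}$. The response alphabet $\mathcal Y=[B]\times F^2\times C\times F$ then has $2^M$ elements, with $3\ell\le M\le4\ell$.

The family $\mathcal F$ is indexed by symmetric binary $d\times d$ matrices $A_1,\dots,A_B$. A stimulus is a uniform pair $(j,a)\in[B]\times F^2$, and we call $j$ its *block*. Its polynomial is $v=A_je(a)$. Each trial returns $(j,a,c,v(c))$ with a fresh uniform $c\in C$. Every member of $\mathcal F$ has information $\log B+2\ell$.

### B. The Estimator

From any record $(j_i,a_i,c_i,u_i)_{i\le n}$, extract a triple $(j,a,v)$ as follows. Take $(j,a)=(j_1,a_1)$. If the $c_i$ are distinct, let $v$ interpolate the points $(c_i,u_i)$. Otherwise let $v$ be the constant $u_1$. In both cases $u_1=v(c_1)$.

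Two records *conflict* if they lie in the same block and $\langle e(a),v'\rangle\ne\langle e(a'),v\rangle$. Put
$$T=\begin{cases}\log B+2\ell+\varepsilon\ell&\text{if no two records conflict,}\\2M&\text{otherwise.}\end{cases}$$
Its variance is at most $M^2$.

Under a member of $\mathcal F$, all polynomials are recovered except with probability $Kn^2/|C|\le2^{-\gamma\ell}$. When they are, symmetry of the matrices excludes conflicts. Thus $\mathbb ET\le I+2\varepsilon\ell\le I+\varepsilon M$, which is part 2).

### C. Validity for Every Ensemble

Take an arbitrary ensemble on $\mathcal Y$. Let $\pi_j$ be the probability that a record lies in block $j$. Let $\xi_j$ be the probability that two independent records, conditioned to lie in that block, conflict. Put $\xi=\sum_j\pi_j\xi_j$.

*Case $\xi\le\xi_0$.* Condition on block $j$. Call $(a,v)$ *good* if it conflicts with an independent record of this block with probability at most $\delta$. By Markov's inequality, bad pairs have probability at most $\xi_j/\delta$. Using the law of $a$ in this block, define
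$$\mathcal S=\{f:\mathbb P(\langle f,e(a)\rangle=1)\le2\delta\},\qquad r=\min(\ell,\dim\operatorname{span}\mathcal S).$$

Suppose that $(a,v)$ and $(a,\tilde v)$ are both good. With probability at least $1-2\delta$, an independent pair $(a',v')$ conflicts with neither, and then $\langle e(a'),v-\tilde v\rangle=0$. Hence $v-\tilde v\in\mathcal S$. Given $a$, $c_1$ and goodness, $u_1$ therefore takes at most $2^r$ values, so
$$H(u_1\mid a,c_1)\le1+r+\ell\xi_j/\delta.\tag{13}$$

Next choose $r$ linearly independent elements of $\mathcal S$. Their inner products with $e(a)$ have total entropy at most $rh_2(2\delta)$. By (12), fixing these products leaves at most $2^{2\ell-r}(1+d)$ values of $a$. Thus
$$H(a)\le\ell h_2(2\delta)+2\ell-r+\log(1+d).\tag{14}$$

The dimension $r$ cancels when (13) and (14) are added. Averaging over blocks bounds the entropy of the first response:
$$H(p)\le\log B+2\ell+\ell h_2(2\delta)+\ell\xi/\delta+\log|C|+\log(1+d)+1.$$
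The last three terms total at most $5\gamma\ell+\log(2\ell)+2\le\varepsilon\ell/2$. Hence $I\le H(p)\le\log B+2\ell+\varepsilon\ell\le T$ on every sample.

*Case $\xi>\xi_0$.* The set $G=\{j:\xi_j\ge\xi_0/2\}$ has probability at least $\xi_0/2$. Split the records into $r_0$ groups, each of size at least $32\sqrt B/\xi_0$, and put $s=\lceil2\sqrt B\rceil+1$.

In one group, the number of records with block in $G$ is binomial with mean at least $16\sqrt B\ge4s$. By Chebyshev's inequality, it is below $s$ with probability at most $1/9$. The chance that $s$ independent draws from at most $B$ values are distinct is largest for the uniform law, where it is at most $e^{-s(s-1)/2B}\le e^{-2}$. So with probability at least $1/2$, the group contains two records in one block of $G$.

Given all block labels, the first such pair conflicts with probability at least $\xi_0/2$. The probability of no conflict in any group is therefore at most $(1-\xi_0/4)^{r_0}<1/2$. Consequently $\mathbb ET\ge M\ge I$, and part 1) follows.

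### D. Failure of Every Predictor

Draw the $A_j$ independently and uniformly. Reveal the triples $(j_i,a_i,A_{j_i}e(a_i))$ of $N\le Bd/16$ training stimuli. These determine their response distributions.

Let $(j,a,c,u)$ be a fresh response. Cross-entropy is at least conditional entropy, and $H(p)=H(j,a,c)$ throughout $\mathcal F$. Hence
$$\mathbb ED(p\|\hat q)\ge H(u\mid j,a,c,\text{training data}).\tag{15}$$

With probability at least $3/4$, block $j$ contains $m\le d/4$ training stimuli, say $a_1,\dots,a_m$. Evaluation at $c$ maps $\mathbb F_2^d$ linearly onto $F$. The first $\ell/2$ bits of $u$ are therefore $\langle f_i,A_je(a)\rangle$ for linearly independent vectors $f_i$ that depend only on $c$.

Append $e(a_1),\dots,e(a_m),e(a)$ to these vectors one at a time. Before each step, the span has codimension at least $d/4$. By (12), the full list is linearly independent except with probability
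$$(d/4+1)(2^{-d/4}+d2^{-\ell})=o(1),$$
uniformly over $\ell\le d\le\ell2^{\gamma\ell}$.

On this event, extend the list to a basis. In that basis, the symmetric bilinear form $A_j$ still has independent uniform entries on and above the diagonal. The training data reveal only the rows and columns of the $e(a_i)$, so the $\ell/2$ bits above remain independent and uniform.

The right side of (15) is thus at least $(3/4-o(1))\ell/2\ge M/12$. Some member of $\mathcal F$ attains this average. Finally, $Bd/16\ge K^2nM/(128K_0^2)$, which proves part 3). ∎

## Appendix IV: Proof of Theorem 3

*Part 1).* Monotonicity follows from data processing for the divergence. Write $\bar w_{-k}$ for the average in (2). By Jensen's inequality,
$$\hat I_1\ge\frac1K\sum_kD(w_k\|p)-\log\Big(\frac1K\sum_k\sum_y\frac{w_k(y)\bar w_{-k}(y)}{p(y)}\Big).$$
The first term averages independent variables in $[0,\Lambda]$ with mean $I(P)$. By Hoeffding's inequality, it is below $I(P)-\Lambda/\sqrt K$ with probability at most $e^{-2}$. The argument of the logarithm has mean one, so it exceeds $4$ with probability at most $1/4$. These probabilities total less than $1/2$.

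*Part 2).* We degrade the observed distributions into a sample from a highly informative ensemble. The degradation uses decoding with erasures [17], and the ensemble is a pulse-position code of the kind used in [18].

Put
$$t=\lambda\sqrt{2M\log(KM)},\qquad\theta=1-2/M,\qquad\ell_k=D_k-t-\log(KM),$$
so that $\ell_k\ge\log2$. On the common support of the $w_k$, define the disjoint sets
$$A_k=\{y:\log(w_k(y)/w_j(y))>D_k-t\text{ for all }j\ne k\},$$
and let $\Gamma_{jk}=w_j(A_k)$. Hoeffding's inequality and a union bound give $\Gamma_{kk}\ge1-1/M$. The definition of $A_k$ gives $\Gamma_{jk}\le e^{-\ell_k}/(KM)$ for $j\ne k$.

*The channel.* Choose any $\ell_k'\in[\log2,\ell_k]$. Let $u$ be the law of $K$ independent bits with means $e^{-\ell_k'}$. Let $v_k$ be the same law with the $k$th mean changed to $\theta$. Then
$$(2/M)\,u\le v_k\le\theta e^{\ell_k}u.$$
We claim that one channel maps every $w_k$ to $v_k$.

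The channel outputs a sample of a distribution $G_k$ on $A_k$, and a sample of $u$ elsewhere. With $e_j=1-\sum_k\Gamma_{jk}\le1/M$, we need
$$\sum_k\Gamma_{jk}G_k=f_j,\qquad\text{where }f_j=v_j-e_ju\ge u/M.$$
Write $\Gamma=(\mathrm{Id}+E)\Gamma_0$, where $\Gamma_0$ is the diagonal of $\Gamma$. The matrix $E$ is nonnegative, with $E_{jk}\le e^{-\ell_k}/(KM\theta)$. Its row sums are therefore less than one, and $(Ef)_j\le u/M\le f_j$. Consequently
$$G=\Gamma^{-1}f=\Gamma_0^{-1}\sum_{i\ge0}E^{2i}(f-Ef)\ge0.$$
Each $G_k$ has mass one, because $f_j$ has mass $\sum_k\Gamma_{jk}$. This proves the claim, and so
$$T(w_1,\dots,w_K)\ge T(v_1,\dots,v_K).\tag{16}$$

*The ensemble.* Let $\nu$ be a finitely supported law on $[\log2,\max_k\ell_k]$. For each value $\ell$ in its support, create $m$ stimuli of probability $\nu(\ell)/m$ each. Give each stimulus its own binary neuron. That neuron fires with probability $\theta$ for its stimulus and $e^{-\ell}$ for all others, independently of the other neurons. Likelihood ratios are at most $Me^{\max_k\ell_k}\le e^\Lambda$, so this ensemble lies in $\mathcal E_\Lambda$.

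Let $u_0$ be the law with all neurons at their background rates. Under $u_0$, the ratios $w_x/u_0$ of different stimuli $x$ are independent and have mean one. The mean response distribution $p$ thus has $\chi^2(p\|u_0)=O(1/m)$. By (1), as $m\to\infty$,
$$I=\mathbb ED(w_X\|u_0)-o(1)\ge\theta\,\mathbb E_\nu\ell-\log2-o(1)\ge\mathbb E_\nu\ell-2\lambda-\log2-o(1).\tag{17}$$
With probability $1-o(1)$, the $K$ sampled stimuli are distinct. Their response distributions are then the $v_k$ for their values $\ell_k'$, with independent background neurons appended.

*The comparison.* Obtain $\nu$ from the empirical law of the $\ell_k$ by moving its top $1/\sqrt K$ of mass to $\log2$. Then $\mathbb E_\nu\ell\ge K^{-1}\sum_k\ell_k-\Lambda/\sqrt K$.

An empirical distribution function of $K$ samples deviates from the true one by more than $s$ with probability at most $2e^{-2Ks^2}$ [19]. Taking $s=1/\sqrt K$, the sorted $\ell_k'$ lie termwise below the sorted $\ell_k$ with probability at least $1-2e^{-2}>1/2$. For large $m$, some sample therefore has distinct stimuli, has this ordering, and satisfies $T\ge I$. Symmetry, (16) and (17) now give
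$$T(w_1,\dots,w_K)\ge\frac1K\sum_kD_k-\frac\Lambda{\sqrt K}-\tau-2\lambda.$$
Since $\hat I_1\le K^{-1}\sum_kD_k+\log K$ and $\log K+2\lambda\le\tau$, the first bound in (6) follows. Taking instead $\nu$ to be the point mass at $\min_k\ell_k$ gives the second. ∎

## Appendix V: Proof of Theorem 4

Symmetrize $T$, and put $J=\lfloor N/2K\rfloor$, $V=16K\sigma^2$ and $\eta_t=2/(t+1)$. In each part we construct iterates $r_t$ whose expected divergences $d_t$ from the truth satisfy
$$d_t\le(1-\eta_t)d_{t-1}+\eta_t\kappa+\eta_t^2V,\tag{18}$$
where $\kappa$ is the absolute bias of $T$. Since $\eta_1=1$, induction gives $d_t\le\kappa+4V/(t+1)$. Hence $d_J\le\kappa+128K^2\sigma^2/N$, and we output $r_J$.

*Part 1).* Let $r_0$ be uniform, and let $q_t$ maximize $\eta_tH(q)-(1-\eta_t)D(q\|r_{t-1})$ over $\mathcal C$. Apply Lemma 2 to noiseless ensembles, for which $Z=Y$ and $I=H$. It gives
$$D(p\|q_t)\le(1-\eta_t)D(p\|r_{t-1})+\eta_t[H(q_t)-H(p)].$$
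Obtain $r_t$ from $q_t$ by Lemma 1 with step $\eta_t$. Since $\mathbb E_{q_t}T\ge H(q_t)$, (18) follows.

*Part 2).* Let $\mu(x|y)$ be the true posterior. All divergences below are averaged over the true response marginal. Start from $r_0(x|y)=\pi(x)$, and set
$$q_t(x|y)\propto\pi(x)^{\eta_t}r_{t-1}(x|y)^{1-\eta_t}.$$
For a conditional law $\rho$, the quantity $\eta_tD(\rho\|\pi)+(1-\eta_t)D(\rho\|r_{t-1})-D(\rho\|q_t)$ does not depend on $\rho$. Comparing $\rho=\mu$ with $\rho=q_t$ gives
$$D(\mu\|q_t)\le(1-\eta_t)D(\mu\|r_{t-1})+\eta_t[I(X;Y)-D(q_t\|\pi)].$$
Under the joint law with posterior $q_t$ and the true response marginal, the mean of $T$ is at most the MI, which is at most $D(q_t\|\pi)$. Obtain $r_t$ from the second form of Lemma 1, applied to $-T$ with step $\eta_t$. This gives (18). The left side of (8) equals $I(X;Y)-d_J$. ∎

*Sharpness of (7).* Let $d$ be even with $2\le K\le d\le N$, and let $\mathcal C$ consist of the distributions on $[d]$ bounded by $2/d$. Let $\hat c$ be the fraction of sample pairs that coincide, and put
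$$T=\log d-(d\hat c-1)/4.$$
The inequality $u\log u-u+1\ge(u-1)^2/4$ on $[0,2]$ shows that $\mathbb E_pT\ge H(p)$. The variance formula for pair statistics gives
$$\operatorname{Var}T\le\frac1{4K}+\frac d{4K(K-1)}\le\frac d{K^2}=:\sigma^2.$$

As in [20], pair the symbols and give each pair the probabilities $(1\pm\theta)/d$, with independent random signs. Take $\theta^2=d/(32N)$. Then $\mathbb ET=\log d-\theta^2/4$.

The training sample contains on average $2N/d$ observations of a given pair, and each carries at most $\theta^2$ nats about its sign. By Pinsker's inequality, the posterior mean of that sign has second moment at most $4N\theta^2/d=1/8$. The Bayes predictor therefore has expected $\chi^2$-divergence at most $\theta^2/8$ from the uniform law, so every predictor has average cross-entropy at least $\log d-\theta^2/8$. This exceeds $\mathbb ET$ by $K^2\sigma^2/(256N)$. ∎
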